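# LOWER BOUNDS ON THE NUMBER OF LOCAL MINIMIZERS OF TILTED MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study a strongly stationary point of a mathematical program with vanishing constraints (MPVC) with $C^2$ data, at which MPVC-LICQ and the second-order sufficient condition of Hoheisel and Kanzow hold. Let $k\geqslant1$ be the number of biactive constraints with zero multiplier, and let $\kappa$ be the condition number of the reduced Hessian on its critical cone. We prove that, whatever the Hessian, suitable arbitrarily small linear perturbations of the objective split the point into at least $\max\{k+1,\,2^{\gamma k/\kappa}\}$ strict local minimizers, where $\gamma>0$ is an absolute constant. Examples with indefinite Hessians show that the first bound is attained and that, for $\kappa\leqslant 2k-1$, the exponent in the second is optimal up to a factor logarithmic in $\kappa$. The dependence on $\kappa$ cannot be dropped under convexity: we construct a strictly convex quadratic MPVC with $k$ such constraints that has only $2^{O(\sqrt{k\log k})}$ KKT points under every linear perturbation.

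*Keywords:* mathematical programs with vanishing constraints, second-order optimality conditions, tilt perturbations, number of local minimizers, restricted invertibility

*MSC 2020:* 90C30, 90C31, 90C33

## 1. Introduction

A *mathematical program with vanishing constraints* (MPVC) is a problem

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\leqslant0\quad(i=1,\dots,m),\qquad h_j(x)=0\quad(j=1,\dots,p),\\
& H_i(x)\geqslant0,\quad G_i(x)H_i(x)\leqslant0\quad(i=1,\dots,l).
\end{aligned}\tag{1}
$$

Throughout, all functions are twice continuously differentiable on $\mathbb R^n$. The model goes back to Achtziger and Kanzow [1] and has its origin in structural optimization.

Hoheisel and Kanzow [7] showed that two classical sufficiency theorems carry over to (1). Under convexity assumptions on the individual functions, every KKT point is a local minimizer. Without convexity, a KKT point is a strict local minimizer if the Hessian of the MPVC-Lagrangian is positive on a certain nonconvex cone.

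In standard nonlinear programming one can say more. Under LICQ and the strong second-order condition, a small *tilt*, that is, a linear perturbation of the objective, leaves exactly one local minimizer nearby, see [12], [11]. Under the ordinary second-order condition a minimizer may split into several [13], but only for particular indefinite Hessians.

For MPVCs, Izmailov and Solodov [8] estimated how far solutions move under perturbations. Dorsch, Shikhman and Stein [6] developed a Morse theory for nondegenerate stationary points, a class that excludes the points studied here. Uniqueness can fail even for a convex objective, as the two local minimizers in [7, Example 3.6] show, and $k$ uncoupled copies of that example have $2^k$. Exponential counts are also known for specially constructed quadratic programs [3] and for random quadratic functions of binary variables [17]. These results leave open whether a favourable Hessian could keep the number of minimizers small. We know of no earlier lower bound that holds for every Hessian and grows with the number of vanishing constraints.

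Our aim is to prove such bounds. They limit what any strengthening of the Hessian condition in [7] can achieve. Assume MPVC-LICQ and the second-order sufficient condition at a strongly stationary point, and let $k\geqslant1$ constraints be biactive with zero multiplier.

The first result is that arbitrarily small tilts produce at least $k+1$ strict local minimizers near the point. This number is best possible for every $k$. The closing section of [7] asks how the second-order conditions compare with those for mathematical programs with equilibrium constraints (MPECs), see [16]. In the present respect the two classes differ: for every $k$, there is an MPEC satisfying the analogous assumptions that never has more than two local minimizers.

The second and main result involves the condition number $\kappa$ of the reduced Hessian on its critical cone. There are at least $\gamma k/\kappa$ constraints such that, after one arbitrarily small tilt, *every* pattern of vanishing and non-vanishing among them occurs at a strict local minimizer. The order $k/\kappa$ is optimal when indefinite Hessians are allowed. The proof combines a volume argument with a selection theorem in the spirit of Bourgain and Tzafriri [4], [5], which we establish for forms that are positive only on the critical cone.

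The third result shows that strict convexity alone does not force exponentially many minimizers.

Section 2 collects definitions. The linear bound is proved in Section 3 and the exponential bound in Section 4. Section 5 contains the convex example, and Section 6 lists what remains open.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\|x\|_C^2:=x^TCx$. The open ball of radius $\varepsilon$ about $x$ is $B_\varepsilon(x)$. The symbols $e_i$, $\mathbf 1$ and $\circ$ denote the unit vectors, the all-ones vector and the componentwise product. For an index set $S$, the coordinate projection is $P_S$, and $T_{SS}$ is the principal submatrix of $T$.

## 2. Preliminaries

We begin with the terminology of [7]. Let $x^*$ be feasible for (1) and put $I_g:=\{i\mid g_i(x^*)=0\}$. The indices $1,\dots,l$ fall into five sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, whose two subscripts record the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. The MPVC-Lagrangian is

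$$
L(x):=f(x)+\sum_i\lambda_ig_i(x)+\sum_j\mu_jh_j(x)-\sum_i\eta_i^HH_i(x)+\sum_i\eta_i^GG_i(x).
$$

Unless stated otherwise, derivatives are evaluated at $x^*$.

**Definition 2.1.** (a) The point $x^*$ is *strongly stationary* if $\nabla L=0$ for multipliers such that

- $\lambda\geqslant0$, and $\lambda_i=0$ outside $I_g$;
- $\eta^G\geqslant0$, and $\eta_i^G=0$ outside $I_{+0}$;
- $\eta_i^H=0$ on $I_{+0}\cup I_{+-}$, and $\eta_i^H\geqslant0$ on $I_{00}\cup I_{0-}$.

(b) *MPVC-LICQ* holds if the gradients of all those functions $g_i,h_j,H_i,G_i$ that vanish at $x^*$ are linearly independent.

Strong stationarity is equivalent to the KKT conditions of (1), see [1]. Under MPVC-LICQ it is necessary for local optimality, and the multipliers are unique, see [7].

At a strongly stationary point, the *critical cone* $\mathcal C(x^*)$ consists of all $d$ with

$$
\begin{gathered}
\nabla g_i^Td\leqslant0\ \ (i\in I_g),\qquad \nabla G_i^Td\leqslant0\ \ (i\in I_{+0}),\qquad \nabla H_i^Td\geqslant0\ \ (i\in I_{00}\cup I_{0-}),\\
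\nabla h_j^Td=0\ \ (\text{all }j),\qquad \nabla H_i^Td=0\ \ (i\in I_{0+}),\qquad (\nabla H_i^Td)(\nabla G_i^Td)\leqslant0\ \ (i\in I_{00}),
\end{gathered}
$$

where equality is required in the first line whenever the corresponding multiplier is positive.

**Theorem 2.2** ([7, Theorem 4.4]). *A strongly stationary point $x^*$ is a strict local minimizer if*

$$
d^T\nabla^2L\,d>0\qquad\forall\,d\in\mathcal C(x^*)\setminus\{0\}.\tag{2}
$$

Our lower bounds use the following assumption.

**(A)** *The point $x^*$ is strongly stationary and satisfies MPVC-LICQ and* (2).

Under (A), we put

$$
I_{00}^0:=\{i\in I_{00}\mid\eta_i^H=0\},\qquad k:=|I_{00}^0|,
$$

and number the constraints so that $I_{00}^0=\{1,\dots,k\}$. These constraints are modelled by the cone

$$
K_k:=\{z=(u,v)\in\mathbb R^k\times\mathbb R^k\mid u_i\geqslant0,\ u_iv_i\leqslant0\ \ (i=1,\dots,k)\}.
$$

It is the union of the $2^k$ convex *branches*

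$$
K^S:=\{(u,v)\mid u_i\geqslant0,\ v_i\leqslant0\ \ (i\in S),\quad u_i=0\ \ (i\notin S)\},\qquad S\subseteq\{1,\dots,k\}.
$$

**Definition 2.3.** A quadratic form $q$ on $\mathbb R^{2k}$ is *admissible* if it is positive on $K_k\setminus\{0\}$. For $k\geqslant1$, its *condition number* is

$$
\kappa(q):=\frac{\max\{q(z)\mid z\in K_k,\ \|z\|=1\}}{\min\{q(z)\mid z\in K_k,\ \|z\|=1\}}.
$$

The associated *model problem* with linear term $c\in\mathbb R^{2k}$ is the MPVC

$$
\min\ \tfrac12q(z)-c^Tz\quad\text{s.t.}\quad z\in K_k.\tag{3}
$$

Problem (3) satisfies MPVC-LICQ everywhere. It has a global minimizer, because its objective is coercive on $K_k$.

Every point satisfying (A) determines an admissible form. Let $\mathcal D$ be the subspace orthogonal to the gradients of $g_i$ $(i\in I_g)$, of all $h_j$, of $G_i$ $(i\in I_{+0})$, and of those $H_i$ with $i>k$ that vanish at $x^*$. The *reduced Hessian* is

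$$
q^*(u,v):=\min\{d^T\nabla^2L\,d\mid d\in\mathcal D,\ \nabla H_i^Td=u_i,\ \nabla G_i^Td=v_i\ \ (i\leqslant k)\}.\tag{4}
$$

The constraints in (4) are consistent by MPVC-LICQ, and for $(u,v)\in K_k$ they imply $d\in\mathcal C(x^*)$. In particular, $\nabla^2L$ is positive definite on the subspace belonging to $(u,v)=0$. Hence the minimum in (4) is attained at a unique point, which depends linearly on $(u,v)$, and $q^*$ is an admissible quadratic form. We write $\kappa:=\kappa(q^*)$. For (3) with $c=0$, the origin satisfies (A) and $q^*=q$.

By the program *tilted by* $a\in\mathbb R^n$ we mean (1) with objective $f(x)-a^Tx$.

**Definition 2.4.** The point $x^*$ *splits into $N$ minimizers* if, for every $\varepsilon>0$, there is a nonempty open set $O\subseteq B_\varepsilon(0)$ such that, for almost every $a\in O$, the program tilted by $a$ has at least $N$ strict local minimizers in $B_\varepsilon(x^*)$.

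We shall use the following standard fact.

**(U)** *If $\varphi(x)-a^Tx$ attains its minimum over a fixed set for every $a$, then the minimizer is unique for almost every $a$.*

Indeed, the optimal value is a finite concave function of $a$, hence differentiable almost everywhere, and the negative of each minimizer is a supergradient.

## 3. A linear lower bound

We first show that the minimizers of the model problem reappear, on a small scale, in the original program. The case $k=0$, where $K_0$ is a single point, is included.

**Proposition 3.1.** *Let* (A) *hold, and let $z^\nu=(u^\nu,v^\nu)$, $\nu=1,\dots,N$, be distinct strict local minimizers of* (3) *for $q=q^*$ and some $c$. Then $x^*$ splits into $N$ minimizers $x^1,\dots,x^N$. They can be chosen so that $H_i(x^\nu)>0$ whenever $u_i^\nu>0$, and $G_i(x^\nu)>0$ whenever $v_i^\nu>0$.*

*Proof.* By MPVC-LICQ there are local $C^2$ coordinates $\Phi(x)=(z,s,e,w)$ with $\Phi(x^*)=0$, in which

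- $z$ consists of $H_i$ and $G_i$ for $i\leqslant k$;
- $s$ consists of $-g_i$ $(i\in I_g)$, $-G_i$ $(i\in I_{+0})$ and $H_i$ $(i\in I_{0-}\cup(I_{00}\setminus I_{00}^0))$;
- $e$ consists of all $h_j$ and of $H_i$ $(i\in I_{0+})$.

Near $x^*$, every feasible point has $z\in K_k$, $s\geqslant0$ and $e=0$. Conversely, every nearby point with $z\in K_k$, $s=0$ and $e=0$ is feasible. For $e=0$ we have $f=L+\pi^Ts$, where $\pi\geqslant0$ collects the multipliers belonging to $s$.

For $\theta>0$, put $a:=\Phi'(x^*)^T(c,-\theta\mathbf 1,0,0)$. For small $t>0$, define

$$
F_t(z,s,w):=t^{-2}\big(L(x)-L(x^*)-ta^T(x-x^*)\big),\qquad x=\Phi^{-1}(tz,ts,0,tw).
$$

Up to a positive factor and an additive constant, the objective tilted by $ta$ equals $F_t+\pi^Ts/t$. Since $\nabla L(x^*)=0$, the functions $F_t$ converge as $t\downarrow0$, in $C^1$ on bounded sets, to

$$
F_0(z,s,w)=\tfrac12d^T\nabla^2L\,d-c^Tz+\theta\mathbf 1^Ts,\qquad d=\Phi'(x^*)^{-1}(z,s,0,w).
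$$

By (4), the function $F_0(z,0,\cdot)$ has a unique minimizer $w(z)$, with value $\frac12q^*(z)-c^Tz$.

Choose pairwise disjoint closed balls $D_\nu$ with centres $(z^\nu,0,w(z^\nu))$. Take them so small that the positive components of $z^\nu$ stay positive on $D_\nu$, and that the centre is the only minimizer of $F_0$ on $D_\nu\cap\{z\in K_k,\ s=0\}$. This choice does not depend on $\theta$. Now fix $\theta$ so large that all partial derivatives of $F_0$ with respect to $s$ are at least $1$ on these balls.

For small $t$, replacing $s\neq0$ by $0$ in a feasible point of $D_\nu$ gives a feasible point of $D_\nu$ with a smaller tilted objective. Thus all minimizers over the feasible part of $D_\nu$ have $s=0$. By uniform convergence, they lie in the interior of $D_\nu$ once $t$ is small enough.

Given $\varepsilon>0$, fix such a $t$ for which $\|ta\|<\varepsilon$ and all $D_\nu$ correspond to subsets of $B_\varepsilon(x^*)$. By compactness, the minimizers remain in the interior of $D_\nu$ for all tilts in an open neighbourhood $O\subseteq B_\varepsilon(0)$ of $ta$. By (U), they are unique for almost all of these tilts. They are then strict local minimizers with the required signs. $\square$

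The next theorem rests on the fact that $K_k$ contains the whole subspace $\{u=0\}$.

**Theorem 3.2.** *If* (A) *holds, then $x^*$ splits into $k+1$ minimizers.*

*Proof.* We use induction on $k$. The case $k=0$ is Proposition 3.1 with $N=1$.

Let $k\geqslant1$, put $\bar z:=(0,e_1)$, and choose $c$ so that the objective of (3) with $q=q^*$ equals

$$
\varphi(z):=\tfrac12q^*(z-\bar z)-\theta u_1
$$

up to a constant. Take $\theta$ so large that $\varphi(e_1,0)<0=\varphi(\bar z)$.

At $\bar z$, the index $1$ belongs to $I_{0+}$ and all other indices belong to $I_{00}$. Hence $\bar z$ is strongly stationary, with $\eta_1^H=-\theta$ and all other multipliers zero. Its critical cone is $\{(u,v)\in K_k\mid u_1=0\}$, on which $q^*$ is positive away from the origin. Therefore $\bar z$ satisfies (A) with $k-1$ in place of $k$. By the induction hypothesis, it splits into $k$ minimizers.

Choose $\varepsilon>0$ so small that, for all tilts in $B_\varepsilon(0)$, the feasible point $(e_1,0)$ has a smaller objective value than every point of $B_\varepsilon(\bar z)$. By Definition 2.4 and (U), one of these tilts yields both $k$ strict local minimizers in $B_\varepsilon(\bar z)$ and a unique global minimizer. The latter lies outside $B_\varepsilon(\bar z)$. So (3) has $k+1$ strict local minimizers for some linear term, and Proposition 3.1 applies. $\square$

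The following example shows that Theorem 3.2 is sharp. It will also serve as a benchmark in Section 4. Its mechanism is familiar from the quadratic programs of Motzkin and Straus [10].

**Example 3.3.** Let $1\leqslant r\leqslant k$. Partition $\{1,\dots,k\}$ into $\lceil k/r\rceil$ blocks $\mathcal B$ of size at most $r$, one of which has size $r$, and put

$$
q(u,v):=\|v\|^2+\sum_{\mathcal B}\Big(2\Big(\sum_{i\in\mathcal B}u_i\Big)^2-\sum_{i\in\mathcal B}u_i^2\Big).
$$

This form is admissible with $\kappa(q)=2r-1$.

Let $(u,v)$ be a local minimizer of (3) for any $c$, and put $S:=\{i\mid u_i>0\}$. If distinct $i,j\in S$ belonged to one block, both directions $\pm(e_i-e_j,0)$ would be feasible. This is impossible, since $q(e_i-e_j,0)=-2$. Hence $S$ meets each block at most once, and $|S|\leqslant\lceil k/r\rceil$.

On the branch $K^S$ we then have $q(z)=\|z\|^2$, so $S$ determines the local minimizer. Consequently, (3) has at most

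$$
(r+1)^{\lceil k/r\rceil}
$$

local minimizers for every $c$. For $r=k$ this number is $k+1$.

The MPEC counterpart of Theorem 3.2 is false.

**Example 3.4.** Minimize $\frac12q(z)-c^Tz$ subject to $u,v\geqslant0$ and $u^Tv=0$, where

$$
q(u,v):=\|u\|^2+\|v\|^2+4(\mathbf 1^Tu)(\mathbf 1^Tv).
$$

For $c=0$, the origin satisfies MPEC-LICQ and has $k$ biactive pairs with zero multipliers. Its critical cone is the feasible set, on which $q(z)\geqslant\|z\|^2$.

If $u_i>0$ and $v_j>0$ at a feasible point, then the directions $\pm(e_i,-e_j)$ are feasible and $q(e_i,-e_j)=-2$. Hence, for every $c$, each local minimizer has $u=0$ or $v=0$. The objective is strictly convex on both of these orthants, so there are at most two local minimizers.

## 4. An exponential lower bound

The plan is to select about $k/\kappa$ constraints that interact only weakly, and then to find a tilt for which many branches contain a minimizer. We need three known results. For a matrix $T$, let $\|T\|_{\infty\to1}:=\max\{\|Tx\|_1\mid |x_i|\leqslant1\ \forall i\}$. This norm is invariant under transposition and does not increase on passing to submatrices.

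- *Grothendieck factorization* (see [18, Theorem 5.3]). Every real matrix can be written as $T=D_1\tilde TD_2$, where $D_1,D_2$ are nonnegative diagonal matrices with $\operatorname{tr}D_i^2=1$, and $\|\tilde T\|\leqslant2\|T\|_{\infty\to1}$.
- *Contraction principle* ([9, (4.20)]). For a bounded set $\mathcal T\subseteq\mathbb R^k$ and independent uniform signs $\epsilon_i$, one has $\mathbb E\sup_{t\in\mathcal T}\sum_i\epsilon_i|t_i|\leqslant\mathbb E\sup_{t\in\mathcal T}\sum_i\epsilon_it_i$.
- *Sauer–Shelah lemma* ([15]). A family of more than $\sum_{j\leqslant d}\binom sj$ subsets of an $s$-element set *shatters* some set $J^*$ with $|J^*|>d$. This means that every subset of $J^*$ is the intersection of $J^*$ with a member of the family.

Below, $\delta$ and $\delta'$ are independent random vectors in $\{0,1\}^k$ whose components are independent with mean $\rho$. Our first lemma follows the arguments in [14, Section 4.1] and [18, Section 5]. We include the proof because we need an $\ell_1$ hypothesis in place of the bounds on Euclidean column norms used there.

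**Lemma 4.1.** *Let $\rho\in(0,1)$ and $\tau>0$, and let $T_1,T_2,T_3\in\mathbb R^{k\times k}$ have zero diagonal. Suppose that each of these matrices and each of their transposes satisfies*

$$
\rho\|T\|\leqslant\tau,\qquad\mathbb E\|T(\delta-\delta')\|_1\leqslant\tau k.\tag{5}
$$

*Then there is a set $J$ with $|J|\geqslant\rho k/4$ and $\|(T_j)_{JJ}\|\leqslant1728\,\tau$ for $j=1,2,3$.*

*Proof.* Let $U$ and $U'$ be the supports of $\delta$ and $\delta'$. For a fixed matrix $F$, Jensen's inequality and the contraction principle, applied conditionally on the numbers $|\delta_i-\delta_i'|$, give

$$
\begin{aligned}
\mathbb E\|P_UF\|_{\infty\to1}
&\leqslant\rho\|F\|_{\infty\to1}+\mathbb E\sup_{x\in[-1,1]^k}\sum_i(\delta_i-\delta_i')|(Fx)_i|\\
&\leqslant\rho\|F\|_{\infty\to1}+\mathbb E\|F^T(\delta-\delta')\|_1.
\end{aligned}\tag{6}
$$

Let $T$ be one of the three matrices. We apply (6) first to $F=TP_{U'}$, conditionally on $U'$ and with a fresh copy of $\delta'$, and then to $F=T^T$. Since $\|T\|_{\infty\to1}\leqslant k\|T\|$, this yields

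$$
\mathbb E\|P_UTP_{U'}\|_{\infty\to1}\leqslant\rho^2\|T\|_{\infty\to1}+\rho\,\mathbb E\|T(\delta-\delta')\|_1+\rho\,\mathbb E\|T^T(\delta-\delta')\|_1\leqslant3\tau\rho k.
$$

As $T$ has zero diagonal, it is four times the average of $P_\Lambda TP_{\Lambda^c}$ over all subsets $\Lambda$. For fixed $\Lambda$, the pairs $(U\cap\Lambda,U\setminus\Lambda)$ and $(U\cap\Lambda,U'\setminus\Lambda)$ have the same distribution. Therefore

$$
\mathbb E\|T_{UU}\|_{\infty\to1}\leqslant4\,\mathbb E\|P_UTP_{U'}\|_{\infty\to1}\leqslant12\tau\rho k.
$$

Put $\Sigma:=\sum_{j=1}^3\|(T_j)_{UU}\|_{\infty\to1}$. The expectation of $|U|-\Sigma/(72\tau)$ is at least $\rho k/2$. Hence some outcome satisfies $|U|\geqslant\rho k/2$ and $\Sigma\leqslant72\tau|U|$.

Take Grothendieck factorizations of the three matrices $(T_j)_{UU}$. Delete every index at which one of the six diagonal factors has a squared entry larger than $12/|U|$. At most $|U|/2$ indices are deleted. On the remaining set $J$, each of the three matrices has norm at most $(12/|U|)\cdot2\Sigma\leqslant1728\,\tau$. $\square$

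Next we separate the interaction within each pair $(u_i,v_i)$ from the interaction between different pairs.

**Lemma 4.2.** *Let $q$ be admissible with condition number $\kappa$. After multiplying $q$ and the variables $u_i$ by suitable positive numbers, we have*

$$
q(u,v)=u^T(I+R)u+\|v+Wu\|_C^2+2\sum_i\beta_iu_iv_i,\tag{7}
$$

*where $R$ and $C$ are symmetric and*

(a) *$R$ and $W$ have zero diagonal, and $\|We_i\|\leqslant1$ for all $i$;*

(b) *$I\preceq C\preceq\kappa I$ and $\|I+R+W^TCW\|\leqslant2\kappa$;*

(c) *$\beta_i<M_{ii}^{-1/2}$ for all $i$, where $M:=C^{-1}$.*

*Proof.* Scale $q$ so that $\|z\|^2\leqslant q(z)\leqslant\kappa\|z\|^2$ on $K_k$, and write

$$
q(u,v)=u^TAu+2v^TBu+v^TCv.
$$

Since $\{u=0\}\subseteq K_k$, we have $I\preceq C\preceq\kappa I$. For $u\geqslant0$ we have $0\leqslant q(u,0)\leqslant\kappa\|u\|^2$. A general $u$, with positive and negative parts $u^\pm$, satisfies

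$$
q(u,0)=2q(u^+,0)+2q(u^-,0)-q(u^++u^-,0).
$$

Hence $\|A\|\leqslant2\kappa$.

Put $\beta_i^0:=(MB)_{ii}/M_{ii}$, $W_0:=M(B-\operatorname{diag}\beta^0)$ and $R_0:=A-W_0^TCW_0$. Then $W_0$ has zero diagonal and

$$
q(u,v)=u^TR_0u+\|v+W_0u\|_C^2+2\sum_i\beta_i^0u_iv_i.
$$

Evaluation at $(e_i,-W_0e_i)\in K_k$ gives $(R_0)_{ii}\geqslant1+\|W_0e_i\|^2$. Now substitute $Du$ for $u$, where $D:=\operatorname{diag}((R_0)_{ii}^{-1/2})\preceq I$. This gives (7) with $I+R=DR_0D$, $W=W_0D$ and $\beta=D\beta^0$. Property (a) follows, and so does (b), because $I+R+W^TCW=DAD$.

Finally, the point $(e_i,-We_i-M_{ii}^{-1/2}Me_i)$ belongs to $K_k$, and (7) takes the value $2-2\beta_iM_{ii}^{1/2}$ there. This proves (c). $\square$

From now on, $\kappa$ continues to denote the condition number before this rescaling. We put

$$
\Gamma:=\operatorname{diag}(M_{ii}^{-1/2}),\qquad Y:=\Gamma W,\qquad Z:=\Gamma M\Gamma-I.
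$$

The following lemma is the central step. The matrix $I+R$ may be indefinite, and a bound on its norm alone would lead to a set of size about $k/\kappa^2$. We gain the missing factor $\kappa$ by testing $q$ on random points of $K_k$.

**Lemma 4.3.** *There is an absolute constant $\gamma_0>0$ such that, in the situation of Lemma 4.2, some set $J$ with $|J|\geqslant\gamma_0k/\kappa$ satisfies*

$$
\|R_{JJ}\|,\ \|Y_{JJ}\|,\ \|Z_{JJ}\|\leqslant\tfrac12\cdot10^{-3}.
$$

*Proof.* Let $u\geqslant0$ be supported in $S$, and let $y\in\mathbb R^k$. The vector $v:=-(I-P_S)W(u-y)$ vanishes on $S$, so $(u,v)\in K_k$. By (7),

$$
0\leqslant u^T(I+R)u+\|Wy+P_SW(u-y)\|_C^2.\tag{8}
$$

In Steps 1 to 3 we take $\rho:=1/(2\kappa)$.

*Step 1: spectral norms.* Fix $x\geqslant0$ and put $\Theta:=\|Wx\|_C^2$. We use (8) with $u=\delta\circ x$, $y=0$ and $S=\operatorname{supp}\delta$. By (a) and (b),

$$
\mathbb E\,u^T(I+R)u=\rho\|x\|^2+\rho^2x^TRx\leqslant\rho\|x\|^2+\rho^2\big(2\kappa\|x\|^2-\Theta\big).
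$$

Since $W_{ii}=0$, the variables $(Wu)_i$ and $\delta_i$ are independent. Hence

$$
\mathbb E\|P_SWu\|_C^2\leqslant\kappa\rho\,\mathbb E\|Wu\|^2\leqslant\kappa\rho\big(\rho\|x\|^2+\rho^2\Theta\big).
$$

Thus (8) gives $0\leqslant\frac52\rho\|x\|^2-\frac12\rho^2\Theta$, that is,

$$
\|Wx\|_C^2\leqslant10\kappa\|x\|^2\qquad\forall\,x\geqslant0.\tag{9}
$$

Splitting an arbitrary vector into its positive and negative parts, and then using (b), we obtain

$$
\|W\|^2\leqslant\|W^TCW\|\leqslant20\kappa,\qquad\|R\|\leqslant23\kappa.\tag{10}
$$

*Step 2: an $\ell_1$ estimate for $R$.* Put $\phi:=R\delta$, and let $\chi$ be the indicator vector of $\{i\mid\phi_i<0\}$. We use (8) with

$$
u=\delta+\chi\circ\delta',\qquad y=\rho(\mathbf 1+\chi),\qquad S=\operatorname{supp}(\delta+\delta').
$$

We have $\mathbb E\|u\|^2\leqslant4\rho k$. Conditioning on $\delta$ and using (10), we also get

$$
\mathbb E\,u^TRu=\rho^2\mathbf 1^TR\mathbf 1+\rho^2\,\mathbb E\,\chi^TR\chi-2\rho\,\mathbb E\|\phi^-\|_1\leqslant23\rho k-2\rho\,\mathbb E\|\phi^-\|_1.
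$$

By (9), $\|Wy\|_C^2\leqslant40\kappa\rho^2k=20\rho k$.

It remains to estimate $P_SW(u-y)$. Write

$$
(W(u-y))_i=\sum_{j\neq i}W_{ij}(\delta_j-\rho)+\sum_{j\neq i}W_{ij}\chi_j(\delta_j'-\rho).
$$

Conditionally on $(\delta_i,\delta_i')$, the first sum has second moment at most $\rho\sum_jW_{ij}^2$. The same bound holds for the second sum conditionally on $(\delta,\delta_i')$. The event $i\in S$ depends only on $(\delta_i,\delta_i')$ and has probability at most $2\rho$. Since $\sum_{i,j}W_{ij}^2\leqslant k$ by (a), it follows that

$$
\mathbb E\|P_SW(u-y)\|_C^2\leqslant\kappa\cdot2\rho\cdot4\rho k=4\rho k.
$$

Inserting these estimates into (8) gives

$$
2\rho\,\mathbb E\|\phi^-\|_1\leqslant(4+23+2\cdot20+2\cdot4)\rho k=75\rho k.
$$

Consequently, $\mathbb E\|\phi\|_1=2\,\mathbb E\|\phi^-\|_1+\rho\mathbf 1^TR\mathbf 1\leqslant87k$. Together with (10), this shows that $R$ satisfies (5) with $\tau=174$.

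*Step 3: the matrices $Y$ and $Z$.* Both have zero diagonal. Since $\|\Gamma\|^2\leqslant\kappa$, we have $\|Y\|\leqslant5\kappa$ and $\|Ye_j\|^2\leqslant\kappa$. The matrix $\Gamma M\Gamma$ has unit diagonal and satisfies $0\preceq\Gamma M\Gamma\preceq\kappa I$. Hence $\|Z\|\leqslant\kappa$ and $\|Ze_j\|^2\leqslant\|\Gamma M\Gamma e_j\|^2\leqslant\kappa$.

For $T\in\{Y,Y^T,Z\}$, the Cauchy–Schwarz inequality now gives

$$
\mathbb E\|T(\delta-\delta')\|_1\leqslant\Big(2\rho k\sum_{i,j}T_{ij}^2\Big)^{1/2}\leqslant k.
$$

So these matrices also satisfy (5) with $\tau=174$.

*Step 4: selection.* Lemma 4.1 yields a set $J_1$ with $|J_1|\geqslant k/(8\kappa)$ on which $R,Y,Z$ have norm at most $c_1:=1728\cdot174$. For any $\rho_0\in(0,1)$, the Cauchy–Schwarz estimate of Step 3 shows that the three restricted matrices and their transposes satisfy (5) in dimension $|J_1|$, with $\rho=\rho_0$ and $\tau=c_1\sqrt{2\rho_0}$.

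Choose the absolute constant $\rho_0$ so that $1728\,c_1\sqrt{2\rho_0}\leqslant\frac12\cdot10^{-3}$. A second application of Lemma 4.1 proves the assertion with $\gamma_0=\rho_0/32$. $\square$

Weak interaction in the spectral norm does not preserve the sign of each individual coordinate. We therefore locate the tilt by comparing volumes, a deterministic analogue of first-moment counts such as [17].

**Lemma 4.4.** *Let $E\in\mathbb R^{2s\times2s}$ satisfy $\|E\|\leqslant10^{-3}$, and put $\Omega:=(0,2)^s\times(2,4)^s$. Then some point belongs to $\Omega_S$ for at least $1.79^s$ sets $S\subseteq\{1,\dots,s\}$, where*

$$
\Omega_S:=\big(I+E\operatorname{diag}(P_S,P_S)\big)\Omega.
$$

*Proof.* All singular values of the matrix defining $\Omega_S$ are at least $0.999$. Hence

$$
\operatorname{vol}\Omega_S\geqslant(4\cdot0.999^2)^s\geqslant3.99^s.
$$

Since $\|\omega\|^2\leqslant20s$ on $\Omega$, every $\Omega_S$ is contained in $\Omega':=\{\omega\mid\operatorname{dist}(\omega,\Omega)^2\leqslant2\cdot10^{-5}s\}$. The squared distance to a box is a sum over the coordinates, so

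$$
\operatorname{vol}\Omega'\leqslant e^{0.002\pi s}\int_{\mathbb R^{2s}}e^{-100\pi\operatorname{dist}(\omega,\Omega)^2}\,d\omega=e^{0.002\pi s}\,(2.1)^{2s}\leqslant4.44^s.
$$

On average, a point of $\Omega'$ therefore lies in $\Omega_S$ for at least $(2\cdot3.99/4.44)^s\geqslant1.79^s$ sets $S$. $\square$

We can now prove the main result.

**Theorem 4.5.** *There is an absolute constant $\gamma>0$ with the following property. Let* (A) *hold with $k\geqslant1$, and let $\kappa$ be the condition number of the reduced Hessian. Then there is a set $J^*\subseteq I_{00}^0$ with*

$$
|J^*|\geqslant\gamma k/\kappa
$$

*such that $x^*$ splits into $2^{|J^*|}$ minimizers $x^S$, $S\subseteq J^*$, which satisfy*

$$
H_i(x^S)>0\quad(i\in S),\qquad H_i(x^S)=0<G_i(x^S)\quad(i\in J^*\setminus S).
$$

*Proof.* By Proposition 3.1, it suffices to find strict local minimizers with these signs for the model problem (3) with $q=q^*$ and one linear term $c$. The scalings in Lemma 4.2 preserve $K_k$ and all signs, so we may assume (7).

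Take $J$ from Lemma 4.3 and put $s:=|J|$. The matrix

$$
E:=\begin{pmatrix}R_{JJ}&-Y_{JJ}^T\\ Y_{JJ}&Z_{JJ}\end{pmatrix}
$$

has norm at most $10^{-3}$. Let $(\xi_J,\zeta_J)$ be the point provided by Lemma 4.4, and let $\mathcal S$ be the family of all $S\subseteq J$ with $(\xi_J,\zeta_J)\in\Omega_S$.

For $S\in\mathcal S$, let $(\omega',\omega'')\in\Omega$ be the corresponding preimage. Put $u:=P_S\omega'$ and $y:=P_S\omega''$, extended by zero to $\mathbb R^k$. Then

$$
\xi_i=\omega_i'+(Ru-Y^Ty)_i,\qquad\zeta_i=\omega_i''+(Yu+Zy)_i\qquad(i\in J).\tag{11}
$$

For $i\notin J$, put $\xi_i:=0$ and choose $\zeta_i$ larger than $(Yu+Zy)_i$ for every $S\in\mathcal S$. Define the linear term $c=(c_u,c_v)$, which does not depend on $S$, by

$$
c_v:=C\Gamma^{-1}\zeta,\qquad c_u:=\xi+W^Tc_v.
$$

Now fix $S\in\mathcal S$ and put $v:=\Gamma^{-1}\big(\zeta-Yu-(I+Z)y\big)$. By (11) and the choice of $\zeta$,

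$$
u_i>0=v_i\quad(i\in S),\qquad u_i=0<v_i\quad(i\notin S).
$$

Thus $(u,v)$ is feasible, with $I_{+0}=S$ and all other indices in $I_{0+}$.

The definition of $v$ gives $C(v+Wu)=c_v-\Gamma y$. By (7), the gradient of the objective of (3) at $(u,v)$ is therefore $(\eta^H,-\eta^G)$, where

$$
\eta^H=(I+R)u-Y^Ty+\beta\circ v-\xi,\qquad\eta^G=\Gamma y-\beta\circ u.
$$

For $i\notin S$ we have $\eta_i^G=0$. For $i\in S$, (11) gives $\eta_i^H=0$, while $\eta_i^G>0$ follows from $0<u_i<2<y_i$ and Lemma 4.2(c). Hence $(u,v)$ is strongly stationary.

Its critical cone is the subspace of all $(d,d')$ such that $d$ vanishes outside $S$ and $d'$ vanishes on $S$. On this subspace,

$$
q(d,d')=d^T(I+R)d+\|d'+Wd\|_C^2,
$$

which is positive definite because $\|R_{JJ}\|<1$. By Theorem 2.2, $(u,v)$ is a strict local minimizer.

Finally,

$$
|\mathcal S|\geqslant1.79^s>\big(4\cdot3^{-3/4}\big)^s\geqslant\sum_{j\leqslant s/4}\binom sj.
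$$

By the Sauer–Shelah lemma, $\mathcal S$ shatters a set $J^*\subseteq J$ with $|J^*|>s/4$. This proves the theorem with $\gamma=\gamma_0/4$. $\square$

The size of $J^*$ is optimal up to an absolute factor. In Example 3.3 we have $\kappa=2r-1$, and no local minimizer of any tilted problem has more than $\lceil k/r\rceil\leqslant4k/\kappa$ indices with $H_i>0$.

We close the section with the consequence for convex objectives. If $q$ is positive definite, then (3) is MPVC-convex in the sense of [7]. Its KKT points are then exactly its local minimizers, by MPVC-LICQ and [7, Corollary 3.5].

**Corollary 4.6.** *Let $q(z)=z^TQz$, where $Q\in\mathbb R^{2k\times2k}$ is symmetric positive definite with spectral condition number at most $\bar\kappa$. Then the largest number of KKT points of* (3)*, taken over all $c$, lies between $\max\{k+1,\,2^{\gamma k/\bar\kappa}\}$ and $2^k$.*

*Proof.* Since $\kappa(q)\leqslant\bar\kappa$, the lower bound follows from Theorems 3.2 and 4.5, applied at the origin with $c=0$. For the upper bound, each local minimizer is the unique minimizer over one of the $2^k$ convex branches. $\square$

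## 5. A convex program with few KKT points

The forms in Example 3.3 are indefinite for $r\geqslant2$. One might therefore expect positive definite forms to obey an exponential bound that does not involve $\kappa$. We show that they do not.

Let $1\leqslant r\leqslant k$, and fix a matrix $A\in\mathbb R^{r\times k}$ whose entries are algebraically independent over $\mathbb Q$. Denote its columns by $a_1,\dots,a_k$. Any $r$ of them are linearly independent. The next lemma says that no choice of positive weights makes many subset sums of these columns nearly equal.

**Lemma 5.1.** *There is a number $\theta>0$, depending only on $A$, with the following property. If $\alpha\in(0,\infty)^k$ and $\mathcal F\subseteq\{0,1\}^k$ satisfy*

$$
\Big\|\sum_i(\sigma_i-\sigma_i')\alpha_ia_i\Big\|\leqslant\theta\max\{\alpha_i\mid\sigma_i\neq\sigma_i'\}\tag{12}
$$

*for all distinct $\sigma,\sigma'\in\mathcal F$, then $|\mathcal F|\leqslant2^{k/r}$.*

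*Proof.* Suppose not. Since there are only finitely many families, one family $\mathcal F$ with $|\mathcal F|>2^{k/r}$ satisfies (12) along a sequence of pairs $(\alpha,\theta)$ with $\theta\to0$. Pass to a subsequence along which all ratios $\alpha_i/\alpha_j$ converge in $[0,\infty]$.

The indices then fall into classes $J_1,J_2,\dots$ of decreasing order of magnitude. Within a class $J_\nu$, the limits $\bar\alpha_i:=\lim\alpha_i/\max_{j\in J_\nu}\alpha_j$ are positive. If $\sigma,\sigma'\in\mathcal F$ agree on $J_1\cup\dots\cup J_{\nu-1}$, then dividing (12) by $\max_{j\in J_\nu}\alpha_j$ and passing to the limit gives

$$
\sum_{i\in J_\nu}(\sigma_i-\sigma_i')\bar\alpha_ia_i=0.
$$

Let $D_\nu\subseteq\mathbb R^{J_\nu}$ be spanned by the restrictions of all these differences $\sigma-\sigma'$, and put $d_\nu:=\dim D_\nu$. The space $D_\nu^\perp$ has a rational basis of $|J_\nu|-d_\nu$ vectors. It contains the $r$ rows of the matrix $(\bar\alpha_ia_i)_{i\in J_\nu}$.

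Hence the $r|J_\nu|$ entries of the columns $a_i$, $i\in J_\nu$, lie in the field generated over $\mathbb Q$ by $r(|J_\nu|-d_\nu)$ basis coefficients and the $|J_\nu|$ numbers $\bar\alpha_i$. Comparing transcendence degrees gives $d_\nu\leqslant|J_\nu|/r$.

An affine space of dimension $d$ contains at most $2^d$ vectors with entries in $\{0,1\}$, since it projects injectively onto some $d$ coordinates. So once $\sigma\in\mathcal F$ is fixed on the earlier classes, there are at most $2^{d_\nu}$ possibilities on $J_\nu$. It follows that $|\mathcal F|\leqslant\prod_\nu2^{d_\nu}\leqslant2^{k/r}$, a contradiction. $\square$

The proof below also sorts points by a hyperplane arrangement in $\mathbb R^r$, a standard device in low-rank quadratic optimization, see [2].

**Theorem 5.2.** *For every sufficiently small $\varepsilon>0$, the positive definite form*

$$
q(u,v):=\|u\|^2+(v-u)^T(A^TA+\varepsilon I)^{-1}(v-u)
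$$

*has the property that* (3) *has at most $(12k+2)^r\,2^{k/r}$ KKT points for every $c\in\mathbb R^{2k}$. For $r=\big\lceil\sqrt{k/\log_2(12k+2)}\,\big\rceil$, this number is $2^{O(\sqrt{k\log k})}$.*

*Proof.* Let $\varepsilon\leqslant1$ and put $M:=A^TA+\varepsilon I$. Given $c$, there are $\alpha,b\in\mathbb R^k$ such that the objective equals, up to a constant,

$$
\tfrac12\|u-\alpha\|^2+\tfrac12(v-u-b)^TM^{-1}(v-u-b).
$$

At a KKT point, put $y:=\eta^G$, $w:=Ay$, $s_i:=b_i-a_i^Tw$ and $S:=\{i\mid y_i>0\}$. The stationarity equations become

$$
v=u+s-\varepsilon y,\qquad\eta^H=u-\alpha+y.
$$

By Definition 2.1, each index is of one of three types.

(i) $i\in S$. Then $v_i=0$ and $u_i=\alpha_i-y_i>0$. Hence $(1+\varepsilon)y_i=\alpha_i+s_i$ and $-\alpha_i<s_i<\varepsilon\alpha_i$.

(ii) $i\notin S$ and $u_i>0$. Then $u_i=\alpha_i>0$ and $s_i\leqslant-\alpha_i$.

(iii) $i\notin S$ and $u_i=0$. Then $s_i>0$ or $\alpha_i\leqslant0$.

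The set $S$ determines the KKT point. Indeed, by (i), $y_S$ solves $(I+M_{SS})y_S=\alpha_S+b_S$. This determines $y$ and $s$. The conditions on $(\alpha_i,s_i)$ in (ii) and (iii) exclude each other, so $u$ and $v$ are determined as well.

Group the KKT points according to the signs of the $3k$ affine functions $s_i+\alpha_i$, $s_i$ and $s_i-\varepsilon\alpha_i$ of $w\in\mathbb R^r$. The usual bound on the number of faces of a hyperplane arrangement shows that there are at most

$$
\sum_{j\leqslant r}2^j\binom{3k}j\leqslant(6k+1)^r
$$

groups. Within a group, the set $F:=\{i\mid0<s_i<\varepsilon\alpha_i\}$ is fixed. So is $S\setminus F$, because by (i)–(iii) an index $i\notin F$ belongs to $S$ exactly when $-\alpha_i<s_i<\varepsilon\alpha_i$.

It remains to show that each group has at most $2^r2^{k/r}$ members. This is clear if $|F|\leqslant r$. Otherwise, let $F_0$ consist of $r$ indices of $F$ with the smallest values $\alpha_i$. Divide the group into at most $2^r$ subgroups according to $S\cap F_0$.

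Consider two distinct points of one subgroup, with data $(S,w,s)$ and $(S',w',s')$. Their symmetric difference $S\triangle S'$ is a nonempty subset of $F\setminus F_0$. Put $\Delta:=\max\{\alpha_i\mid i\in S\triangle S'\}$. For $i\in F_0$,

$$
|a_i^T(w-w')|=|s_i-s_i'|<\varepsilon\alpha_i\leqslant\varepsilon\Delta.
$$

These $r$ columns form a basis, so $\|w-w'\|\leqslant c_2\varepsilon\Delta$ with a constant $c_2$ depending only on $A$.

By (i), we have $(1+\varepsilon)w=\sum_{i\in S}(\alpha_i+s_i)a_i$, and likewise for $w'$. Subtracting the two equations gives

$$
\begin{aligned}
\sum_{i\in S\setminus S'}\alpha_ia_i-\sum_{i\in S'\setminus S}\alpha_ia_i
={}&\Big((1+\varepsilon)I+\sum_{i\in S\cap S'}a_ia_i^T\Big)(w-w')\\
&-\sum_{i\in S\setminus S'}s_ia_i+\sum_{i\in S'\setminus S}s_i'a_i.
\end{aligned}
$$

On $S\triangle S'$ we have $0<s_i,s_i'<\varepsilon\Delta$. Hence the right-hand side has norm at most $c_3\varepsilon\Delta$, where $c_3$ again depends only on $A$.

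Now let $c_3\varepsilon\leqslant\theta$, a condition that does not involve $c$. Then the indicator vectors of the sets $S$ in the subgroup satisfy (12). The weights $\alpha_i$ are positive on $F$, and those outside $F$ do not enter (12) and may be replaced by $1$. By Lemma 5.1, the subgroup has at most $2^{k/r}$ members. $\square$

## 6. Final remarks

Under MPVC-LICQ and the second-order sufficient condition, $k$ biactive constraints with zero multiplier force a splitting into $k+1$ minimizers, and into exponentially many in $k$ if the condition number stays bounded. No further assumption on the Hessian removes these minimizers. The number $k+1$ is exact, and so is the order $k/\kappa$ of the number of constraints that can be switched independently. We have made no attempt to optimize $\gamma$, and the value given by the proof is very small.

Two gaps remain. First, for $\kappa\leqslant2k-1$, Theorem 4.5 and Example 3.3 place the logarithm of the unavoidable number of minimizers between constant multiples of $k/\kappa$ and $(k/\kappa)\log(\kappa+1)$. We do not know whether the logarithmic factor is needed. Second, for positive definite Hessians of unrestricted condition number, we have shown only that the unavoidable number lies between $k+1$ and $2^{O(\sqrt{k\log k})}$. Whether it is polynomial in $k$ is open.

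## References

[1] *W. Achtziger, C. Kanzow*: Mathematical programs with vanishing constraints: Optimality conditions and constraint qualifications. Math. Program. *114* (2008), 69–99.

[2] *K. Allemand, K. Fukuda, T. M. Liebling, E. Steiner*: A polynomial case of unconstrained zero-one quadratic optimization. Math. Program. *91* (2001), 49–52.

[3] *I. M. Bomze, W. Schachinger, R. Ullrich*: The complexity of simple models—a study of worst and typical hard cases for the standard quadratic optimization problem. Math. Oper. Res. *43* (2018), 651–674.

[4] *J. Bourgain, L. Tzafriri*: Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math. *57* (1987), 137–224.

[5] *J. Bourgain, L. Tzafriri*: On a problem of Kadison and Singer. J. Reine Angew. Math. *420* (1991), 1–43.

[6] *D. Dorsch, V. Shikhman, O. Stein*: Mathematical programs with vanishing constraints: Critical point theory. J. Global Optim. *52* (2012), 591–605.

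[7] *T. Hoheisel, C. Kanzow*: First- and second-order optimality conditions for mathematical programs with vanishing constraints. Appl. Math. *52* (2007), 495–514.

[8] *A. F. Izmailov, M. V. Solodov*: Mathematical programs with vanishing constraints: Optimality conditions, sensitivity, and a relaxation method. J. Optim. Theory Appl. *142* (2009), 501–532.

[9] *M. Ledoux, M. Talagrand*: Probability in Banach Spaces. Springer-Verlag, Berlin, 1991.

[10] *T. S. Motzkin, E. G. Straus*: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. *17* (1965), 533–540.

[11] *R. A. Poliquin, R. T. Rockafellar*: Tilt stability of a local minimum. SIAM J. Optim. *8* (1998), 287–299.

[12] *S. M. Robinson*: Strongly regular generalized equations. Math. Oper. Res. *5* (1980), 43–62.

[13] *S. M. Robinson*: Generalized equations and their solutions, Part II: Applications to nonlinear programming. Math. Program. Stud. *19* (1982), 200–221.

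[14] *M. Rudelson, R. Vershynin*: Sampling from large matrices: An approach through geometric functional analysis. J. ACM *54* (2007), Article 21; arXiv:math/0503442.

[15] *N. Sauer*: On the density of families of sets. J. Combin. Theory Ser. A *13* (1972), 145–147.

[16] *H. Scheel, S. Scholtes*: Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. Math. Oper. Res. *25* (2000), 1–22.

[17] *F. Tanaka, S. F. Edwards*: Analytic theory of the ground state properties of a spin glass. I. Ising spin glass. J. Phys. F *10* (1980), 2769–2778.

[18] *J. A. Tropp*: Column subset selection, matrix factorization, and eigenvalue optimization. In: Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms, 2009, pp. 978–986. Cited with the numbering of arXiv:0806.4404.
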